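# Complex Spacing Ratios on the Torus: The Exact Rate of the Toric Surmise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sá, Ribeiro, and Prosen introduced the Toric Unitary Ensemble (TUE) as a source of small-size surmises for the complex spacing ratios of Ginibre matrices. We ask how fast these surmises improve with the number of levels $N$. First, we expand the joint law of the nearest and next-to-nearest neighbor of a TUE level, in total variation, through order $N^{-2}$. Its corrections are of orders $N^{-1}$, $N^{-2}\log N$, and $N^{-2}$. The nearest-neighbor distance loses the first and keeps the second, which we give in closed form. The complex spacing ratio loses both. Second, we prove that the remaining correction is nonzero, so the ratio distribution converges at the exact rate $N^{-2}$. For the spherical ensemble, with spacings measured along geodesics, the error is at least $N^{-1-o(1)}$.

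## I. INTRODUCTION

Complex spacing ratios [1] are a standard diagnostic of dissipative quantum chaos [2]. For real spectra, $3\times3$ matrices already describe consecutive-spacing ratios well [3]. Small Ginibre matrices fail to do the same for complex ratios, because most of their levels lie at the spectral edge. Reference [1] therefore placed the levels on a closed surface, with repulsion given by the squared chordal distance. It reported slow convergence on the sphere and fast convergence on the Clifford torus, and called the latter model the TUE.

On the circle, finite-size effects are well studied. Spacing distributions have corrections of order $N^{-2}$ [4–6]. Nishigaki found that this order cancels in the gap ratios of the circular unitary ensemble, leaving $N^{-4}$ [7]. In the plane, Dusa and Wettig [8] obtained a rapidly converging approximation to the limiting ratio distribution, and observed that Ginibre matrices approach the limit only as $N^{-1/2}$. Their approximation was explained by conditioning in Ref. [9], and finite-$N$ formulas for other symmetry classes appear in Ref. [10].

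These works do not give the error of the toric surmise. The TUE is not a Coulomb gas, and no determinantal formula for it is known. Limiting local statistics of some nondeterminantal gases were obtained on the line by Götze and Venker [11] and in the plane in Ref. [12]. To our knowledge, no finite-size expansion has been obtained for the TUE.

Here we derive such an expansion and show that two successive terms cancel in the ratio. We use the Gaussian linearization of Ref. [11], with a complex field that has to be followed to fourth order. We also borrow an inequality of Berman [13], the projection formula of Kerzman and Stein [14], and the idea of multipole sum rules [15].

Section II states the results. Section III reduces the expansion to lattice sums and evaluates them, and Sec. IV applies it to ratios and spacings. Section V concludes. The appendices treat the perturbed Ginibre process (A), the reduction of the TUE (B), and the lower bounds (C).

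## II. OVERVIEW AND MAIN RESULTS

We unfold to density $1/\pi$. Set $L=\sqrt{\pi N}$, $\varepsilon=2\pi/L$, and $\mathbb T=\mathbb C/L(\mathbb Z+i\mathbb Z)$, so that $\varepsilon^2=4\pi/N$. The TUE has density proportional to

$$\prod_{i<j}\psi(x_i-x_j),\qquad \psi(x)=\frac{2}{\varepsilon^2}\big[2-\cos(\varepsilon\,\mathrm{Re}\,x)-\cos(\varepsilon\,\mathrm{Im}\,x)\big]. \tag{1}$$

Let $u$ and $w$ be the displacements from $x_1$ to its nearest and next-to-nearest neighbor in the flat metric. Let $p_N(u,w)$ be their density on $\Omega=\{|u|<|w|\}$. The ratio $z=u/w$ has density

$$\varrho^{(N)}_{\rm TUE}(z)=\int|w|^2\,p_N(zw,w)\,d^2w,\qquad |z|<1. \tag{2}$$

(The TUE integrals printed in Ref. [1] contain the square of the Jacobian $|w|^2$. We use the law of $z$ itself, as in the general formula (C4) of that paper.)

The reference object is the Ginibre process, with kernel

$$K(x,y)=\pi^{-1}e^{x\bar y-|x|^2/2-|y|^2/2}.$$

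Given a level at the origin, the other levels form the determinantal process of the orbitals $x^je^{-|x|^2/2}$, $j\ge1$ [16]. These are orthogonal on every centered disk. With $Q_l=\Gamma(l+1,|w|^2)/l!$, the analog of $p_N$ is therefore

$$p(u,w)=e^{-|u|^2-|w|^2}\sum_{1\le j<k}\frac{|u^jw^k-u^kw^j|^2}{\pi^2\,j!\,k!}\prod_{l\ge1,\ l\ne j,k}Q_l. \tag{3}$$

Inserting $p$ in Eq. (2) defines $\varrho_{\rm Gin}$. We also set

$$\ddot p(u,w)=\partial_t^2\big[t^3p(\sqrt t\,u,\sqrt t\,w)\big]_{t=1}.$$

Throughout, $\delta>0$ is arbitrarily small, and $O(N^{-\infty})$ means smaller than every power of $N$.

**Theorem 1 (neighbors).** *There are $p_1,p_2\in L^1(\Omega)$ such that, in $L^1(\Omega)$,*

$$p_N=p+\frac{p_1}{N}+\frac{\pi^2\log N}{16N^2}\,\ddot p+\frac{p_2}{N^2}+O(N^{-5/2+\delta}). \tag{4}$$

*The function $p_1$ is nonzero, but its average over common rotations of $u$ and $w$ vanishes.*

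**Theorem 2 (ratios and spacings).** *There is a real-analytic function $\varrho_2\not\equiv0$ such that, in $L^1$ of the unit disk,*

$$\varrho^{(N)}_{\rm TUE}=\varrho_{\rm Gin}+\frac{\varrho_2}{N^2}+O(N^{-5/2+\delta}). \tag{5}$$

*The density $P_N$ of the distance $s=|u|$ approaches its Ginibre counterpart $P$ more slowly. In $L^1(0,\infty)$,*

$$P_N=P+\frac{\pi^2\log N}{64N^2}\,\big(3P+5sP'+s^2P''\big)+O(N^{-2}), \tag{6}$$

*and the logarithmic term is nonzero.*

The spherical ensemble (SUE) [17] consists of $N$ points on a round sphere, with density proportional to the product of the squared chordal distances. We define its ratio intrinsically, taking $u$ and $w$ to be geodesic normal coordinates at the reference level.

**Theorem 3 (sphere).** *With this definition, $\|\varrho^{(N)}_{\rm SUE}-\varrho_{\rm Gin}\|_{L^1}\ge N^{-1-\delta}$ for all large $N$.*

The cancellations have a simple interpretation. At microscopic distances, the TUE interaction differs from the Coulomb interaction by a term proportional to $N^{-1}|x|^2\cos(4\arg x)$. To first order, this only aligns neighbors with the axes of the torus, which a rotation-invariant observable cannot detect. To second order, it adds density fluctuations on every scale between the level spacing and $L$, producing the logarithm. Such fluctuations act as local dilations, which a ratio cannot detect either.

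## III. ANALYTICAL RESULTS: RESPONSE FUNCTIONS AND LATTICE SUMS

### A. The interaction

Write $e_q(x)=e^{iq\cdot x}$, and let $\alpha_k$ be the polar angle of $k\in\mathbb Z^2\setminus\{0\}$. The Coulomb potential on $\mathbb T$ is $G=\sum_{k\ne0}e_{\varepsilon k}/(\pi|k|^2)$. Define $h_k$ by

$$-\log\psi=G+\sum_{k\neq0}h_k\,e_{\varepsilon k}+\text{const}.$$

The $h_k$ are real, even in $k$, and independent of $N$. They satisfy

$$h_k=a_k+b_k+O(|k|^{-8}),\qquad a_k=\frac{\cos4\alpha_k}{2\pi|k|^4},\quad b_k=\frac{5\cos8\alpha_k}{4\pi|k|^6}, \tag{7}$$

$$\sup_k\,\big(-\pi|k|^2h_k\big)<1. \tag{8}$$

To prove Eq. (7), put $\varepsilon x=\vartheta+i\varphi=re^{i\alpha}$. Near the origin,

$$-\log\psi=-\log r^2+\frac{r^2\cos4\alpha}{48}+\frac{r^4\cos8\alpha}{9216}+r^6\omega(\alpha)+\text{polynomial}+O(r^8).$$

Here $\omega$ is smooth and the remainder has eight integrable derivatives. Also, $G+\log r^2$ is smooth near the origin. For $m>s$ and $4\mid m$, a smooth cutoff of $r^s\cos m\alpha$ has Fourier coefficients

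$$\frac{2^s}{\pi}\,\frac{\Gamma((m+s+2)/2)}{\Gamma((m-s)/2)}\,\frac{\cos m\alpha_k}{|k|^{s+2}},$$

up to rapidly decaying terms. The term of degree six contributes $O(|k|^{-8})$, and Eq. (7) follows.

For Eq. (8), note that $-\log\psi$ equals $\sum_{n\ge1}n^{-1}[(\cos\vartheta+\cos\varphi)/2]^n$ plus a constant. All its Fourier coefficients with $k\ne0$ are thus strictly positive. Hence $-\pi|k|^2h_k<1$ for each $k$, and this quantity tends to zero.

### B. Reduction to Ginibre response functions

Fix a measurable $f$ on $\Omega$ with $|f|\le1$. All estimates are uniform in $f$. Appendix A defines a functional $I(V)$ for the Ginibre process with an extra weight $\prod_je^{V(x_j)}$. It is $\pi$ times the density of levels at the origin, each level being counted with weight $f(u,w)$. In particular, $I(0)=\int fp$.

Let $I^{(n)}$ be its $n$th derivative at $V=0$, a symmetric multilinear form. Set

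$$\Phi_n(q_1,\dots,q_n)=I^{(n)}(e_{q_1},\dots,e_{q_n}),$$

$$\Phi(q)=\Phi_2(q,-q),\qquad \Psi(q,q')=\Phi_4(q,-q,q',-q').$$

**Proposition 1** (Appendix A).

1. *Each $\Phi_n$ is smooth and bounded, with bounded derivatives. Both $\Phi_n$ and $\nabla_{q_i}\Phi_n$ vanish whenever $q_i=0$.*
2. *We have $\ddot p\in L^1(\Omega)$ and $\Phi(q)=D|q|^4/16+O(|q|^6)$, where $D=\int f\ddot p$.*
3. *If $f$ is rotation invariant, then $\Phi$ is radial.*

Let $S(q)=1-e^{-|q|^2/4}$ be the Ginibre structure factor, and define

$$\sigma_k=NS(\varepsilon k),\qquad c_k=-\frac{h_k}{1+\sigma_kh_k}. \tag{9}$$

Since $0\le\sigma_k\le\pi|k|^2$, Eq. (8) keeps the denominators uniformly positive.

**Proposition 2** (Appendix B).

$$\int fp_N=\int fp+\frac12\sum_{k\ne0}c_k\Phi(\varepsilon k)+\frac18\sum_{k,l\ne0}c_kc_l\Psi(\varepsilon k,\varepsilon l)+O(N^{-5/2+\delta}). \tag{10}$$

### C. Evaluation of the sums

Let $\zeta$ be smooth, radial, compactly supported, and equal to $1$ near the origin. For a trigonometric polynomial $\omega$,

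$$\sum_{k\ne0}\frac{\omega(\alpha_k)}{|k|^2}\zeta(\varepsilon k)=\Big(\int_0^{2\pi}\!\omega\Big)\log\frac1\varepsilon+\text{const}+O(\varepsilon),\qquad \sum_{k\ne0}\cos4\alpha_k\,\zeta(\varepsilon k)=\text{const}+O(\varepsilon). \tag{11}$$

Indeed, applying $\varepsilon\partial_\varepsilon$ gives sums of smooth compactly supported functions of $\varepsilon k$. Poisson summation replaces them by integrals up to every power of $\varepsilon$. We also use

$$\varepsilon^2\sum_{k\ne0}g(\varepsilon k)=\int g+O(\varepsilon), \tag{12}$$

which holds by cellwise comparison if $|g|\le C(1+|q|)^{-4}$ and $|\nabla g|\le C|q|^{-1}(1+|q|)^{-3}$. If, in addition, $g$ is continuous, $g(0)=0$, and $\nabla^3g\in L^1$, Poisson summation improves the error to $O(\varepsilon^3)$.

Put $\chi=\Phi/|q|^4$ and $S_0=4S/|q|^2$. Then $\chi(0)=D/16$, $S_0(0)=1$, and $\sigma_k=\pi|k|^2S_0(\varepsilon k)$. By Proposition 1, for $j\le3$ the $j$th derivatives of $\chi-\chi(0)\zeta$ are $O(|q|^{2-j})$ near zero and $O(|q|^{-4})$ at infinity. The same holds for $S_0\chi-\chi(0)\zeta$. Equations (7) and (9) give

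$$c_k=-a_k-b_k+\sigma_ka_k^2+d_k\big(S_0(\varepsilon k)\big),$$

where $d_k$ is independent of $N$ and $|d_k|+|d_k'|\le C|k|^{-8}$ on $[0,1]$. We treat these four pieces in turn, and then the double sum.

*The term $a_k$.* Split $\chi=\chi(0)\zeta+(\chi-\chi(0)\zeta)$. Equation (11) and the improved form of Eq. (12) give

$$-\frac12\sum a_k\Phi(\varepsilon k)=-\frac1N\int\cos4\alpha_q\,\chi(q)\,d^2q+\text{const}\cdot\frac{D}{N^2}+O(\varepsilon^5). \tag{13}$$

*The term $b_k$.* This is a multiple of $\varepsilon^4\sum\cos8\alpha_k\,|k|^{-2}\chi(\varepsilon k)$. The same splitting gives a multiple of $N^{-2}$ plus $O(\varepsilon^5)$. There is no logarithm, because $\cos8\alpha$ has mean zero.

*The term $\sigma_ka_k^2$.* Here the angular mean is nonzero:

$$\frac{\varepsilon^4}{8\pi}\sum\frac{\cos^24\alpha_k}{|k|^2}(S_0\chi)(\varepsilon k)=\frac{\pi^2D}{16}\,\frac{\log N}{N^2}+\frac{\text{const}}{N^2}+O(\varepsilon^5). \tag{14}$$

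*The term $d_k$.* We have $|S_0-1|+|\chi-\chi(0)|\le C\min(1,|q|^2)$. This term therefore equals $\frac12\varepsilon^4\chi(0)\sum|k|^4d_k(1)+O(\varepsilon^6\log N)$.

*The double sum.* By Proposition 1 and Taylor's formula, $\Psi/(|q|^4|q'|^4)$ satisfies the hypotheses of Eq. (12) in $q$ with constant $C(1+|q'|)^{-4}$, and symmetrically in $q'$. Replacing $c_k$ by $-a_k$ costs $O(\varepsilon^6\log N)$. The contribution is therefore

$$\frac1{2N^2}\iint\frac{\cos4\alpha_q\cos4\alpha_{q'}}{|q|^4|q'|^4}\,\Psi(q,q')\,d^2q\,d^2q'+O(\varepsilon^5). \tag{15}$$

All errors are uniform over $|f|\le1$. Hence $N(p_N-p)$ is Cauchy in $L^1$, which defines $p_1$. The same argument at the next order defines $p_2$ and proves Eq. (4). For rotation-invariant $f$, the function $\chi$ is radial and the integral in Eq. (13) vanishes. Appendix C shows that $p_1\ne0$, which completes Theorem 1.

## IV. APPLICATIONS

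### A. Complex spacing ratios

Take $f=f(u/w)$. This is rotation invariant, so the $1/N$ term vanishes. Equation (3) allows differentiation under the integral sign, and a change of variables gives

$$D=\partial_t^2\Big[t\int f(u/\sqrt t,w/\sqrt t)\,p(u,w)\Big]_{t=1}.$$

For a ratio the bracket is linear in $t$, so $D=0$. This proves the expansion (5). The constants from Eq. (11) and the terms $b_k$ and $d_k$ also drop out, leaving

$$\int f\varrho_2=4\pi\int\frac{S(q)\Phi(q)}{|q|^8}\,d^2q+\frac12\iint\frac{\cos4\alpha_q\cos4\alpha_{q'}}{|q|^4|q'|^4}\,\Psi(q,q')\,d^2q\,d^2q'. \tag{16}$$

Only $a_k$ enters, so the leading error comes entirely from the quartic Taylor term of $\psi$. Appendix C shows that $\varrho_2$ is analytic and nonzero. In particular, the $L^1$ error is of exact order $N^{-2}$ on every nonempty open subset of the disk.

### B. Nearest-neighbor spacings

The marginal of $\ddot p$ in $s=|u|$ is

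$$\partial_t^2\big[t^{3/2}P(\sqrt t\,s)\big]_{t=1}=\tfrac14\big(3P+5sP'+s^2P''\big).$$

This gives Eq. (6). The expression vanishes identically only for combinations of $s^{-1}$ and $s^{-3}$, and none of these is a probability density.

## V. CONCLUSIONS AND OUTLOOK

The TUE approaches Ginibre statistics at three different rates: $N^{-1}$ for the neighbor displacements, $N^{-2}\log N$ for the nearest-neighbor distance, and $N^{-2}$ for the complex spacing ratio. The last rate is the inverse fourth power of the linear size, as found on the circle in Ref. [7]. Together with Theorem 3, it confirms asymptotically the preference for the torus over the sphere in Ref. [1].

Our results give no numerical error bound at $N=3,4,5$. They show that $\langle r\rangle$ and $\langle\cos\theta\rangle$, where $z=re^{i\theta}$, have errors $O(N^{-2})$. We have not evaluated Eq. (16) for these two moments, nor shown that their particular coefficients are nonzero.

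## APPENDIX A: THE GINIBRE PROCESS IN A WEAK POTENTIAL

### 1. Kernel and neighbor density

For continuous $V:\mathbb C\to\mathbb C$, put

$$\|V\|_*=\sup_{x,y}\frac{|V(x)-V(y)|}{1+|x-y|}.$$

Following Ref. [14], define

$$A_V=e^{V/2}Ke^{-V/2},\qquad E_V=A_V-A_{-V},\qquad K_V=A_V\sum_{n\ge0}(-E_V)^n. \tag{A1}$$

For $\|V\|_*\le1$, the kernels of $A_V$ and $E_V$ are bounded by $Ce^{-|x-y|^2/4}$ and $C\|V\|_*e^{-|x-y|^2/4}$, respectively. Hence there is $\eta_0\in(0,1)$ such that, for $\|V\|_*\le\eta_0$, the Schur test gives $\|E_V\|\le1/2$ and

$$|K_V(x,y)|\le Ce^{-|x-y|}. \tag{A2}$$

The kernel is holomorphic in $V$. We identify it through the implication

$$BA_V=A_V\ \text{ and }\ BA_{-V}=B\quad\Longrightarrow\quad B(1+E_V)=A_V\quad\Longrightarrow\quad B=K_V. \tag{A3}$$

For real $V$ we have $A_{-V}=A_V^*$. Then Eq. (A3) shows that $K_V$ is the orthogonal projection onto the range of the idempotent $A_V$.

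Let $r=|w|$ and let $\mathbb D_r$ be the centered disk of radius $r$. Define

$$J(u,w;V)=\pi\sum_{\ell\ge0}\frac{(-1)^\ell}{\ell!}\int_{\mathbb D_r^\ell}\det K_V[0,u,w,y_1,\dots,y_\ell]\,dy,\qquad I(V)=\int_\Omega fJ. \tag{A4}$$

The determinant is that of the kernel evaluated at the listed points. By inclusion–exclusion, $J(\cdot\,;0)=p$. Hadamard's inequality gives $|J|\le Ce^{Cr^4}$.

**Lemma 1.** *There is $\eta_1>0$ such that $|J(u,w;V)|\le Ce^{-cr^4}$ for all complex $V$ with $\|V\|_*\le\eta_1$.*

*Proof.* We may assume that $r$ is large. First let $V$ be real, with $\|V\|_*\le\eta_0$ and $V(0)=0$. Let $g_0$ be $e^{-|x|^2/2}$ times a polynomial of degree at most $r^2/4$, with $\|g_0\|_2=1$. Then $g=e^{V/2}g_0$ lies in the range of $K_V$.

For $|x|>r$ we have $e^{V}\le e^{1+|x|}\le Ce^{|x|^2/2-r^2/4}$. Monomials are orthogonal for radial weights, so

$$\int_{|x|>r}|g|^2\le C\,2^{r^2/4}e^{-r^2/4},\qquad \int_{|x|<r}|g|^2\ge\tfrac12e^{-1-r}.$$

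By the min–max principle, $K_V$ restricted to $\mathbb D_r$ has at least $r^2/4$ eigenvalues $\lambda_i\ge1-Ce^{-cr^2}$. Let $\phi_i$ be its normalized eigenfunctions. Mercer's expansion gives

$$J=\pi\sum_{|\mathcal S|=3}\ \prod_{i\notin\mathcal S}(1-\lambda_i)\prod_{i\in\mathcal S}\lambda_i\ \big|\det[\phi_i(x)]_{i\in\mathcal S,\ x\in\{0,u,w\}}\big|^2.$$

The first product is at most $Ce^{-cr^4}$. Without it, the sum is $\det K_V[0,u,w]\le C$. This proves the bound for real $V$.

For complex $V$, consider $s\mapsto J(u,w;\mathrm{Re}\,V+s\,\mathrm{Im}\,V)$ on the upper half-disk of radius $\eta_0/(2\eta_1)$. It is bounded by $Ce^{-cr^4}$ on the diameter and by $Ce^{Cr^4}$ on the arc. The harmonic measure of the arc seen from $s=i$ tends to zero with $\eta_1$. The two-constants theorem finishes the proof. ∎

### 2. Potentials of polynomial growth

Let $J^{(n)}$ be the $n$th derivative of $J$ at $V=0$. Lemma 1 and Cauchy's estimate give

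$$|J^{(n)}(V_1,\dots,V_n)|\le C_ne^{-cr^4}\prod_i\|V_i\|_*. \tag{A5}$$

Now suppose only that $|V_i|\le(1+|x|)^d$. By Eq. (A1), each derivative of $K_V(x,y)$ at $V=0$ is a finite sum of integrals of chains $K(x,y_1)\cdots K(y_m,y)$, multiplied by values of the $V_i$ at the vertices. These integrals converge. For $x,y\in\mathbb D_r$ they are $O((1+r)^{nd})$. They are $O(e^{-cr_*^2})$ if one of their $V_i$ vanishes on the disk of radius $r_*=2(1+r)^3$.

Split each $V_i$ continuously into an inner part, supported in $\mathbb D_{r_*+1}$, and an outer part, vanishing on $\mathbb D_{r_*}$. Equation (A5) bounds the term with only inner parts by $C(1+r)^{3nd}e^{-cr^4}$. In the other terms, differentiate the determinants of Eq. (A4) row by row. Hadamard's inequality then gives the bound $Ce^{Cr^4-cr_*^2}$.

Thus $|J^{(n)}|\le C_{n,d}\,e^{-c'r^4}$, and $I^{(n)}$ is a bounded form on continuous functions of any fixed polynomial growth. The $q$-derivatives of $e_q$ have polynomial growth uniformly in $q$. Hence $\Phi_n$ is smooth and bounded, with bounded derivatives.

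### 3. Sum rules and proof of Proposition 1

We claim that $I^{(n)}$ vanishes if one of its arguments is a harmonic polynomial. We work with formal power series in the potential, whose coefficients are the convergent chains just described.

Let $T_V=Ke^VK$, and let $T_V^{-1}=KT_V^{-1}K$ be its formal inverse on the range of $K$. Equation (A3) gives

$$K_V=e^{V/2}\,T_V^{-1}\,e^{V/2}. \tag{A6}$$

For a holomorphic polynomial $\phi$ we have $Ke^\phi K=e^\phi K$. Hence $T_{V+\phi}^{-1}=e^{-\phi}T_V^{-1}$, and

$$K_{V+\phi}=e^{-\phi/2}K_Ve^{\phi/2}.$$

Similarly, $K_{V+\bar\phi}=e^{\bar\phi/2}K_Ve^{-\bar\phi/2}$. These conjugations leave the determinants in Eq. (A4) unchanged, which proves the claim. Constant and linear polynomials give part 1 of Proposition 1.

The polynomial $(q\cdot x)^2-\frac12|q|^2|x|^2$ is harmonic, and $\Phi$ is even. Expanding $e_{\pm q}$ therefore gives

$$\Phi(q)=\frac{|q|^4}{16}\,I^{(2)}(|x|^2,|x|^2)+O(|q|^6).$$

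For $V=(1-t)|x|^2$, the kernel $B=tK(\sqrt t\,x,\sqrt t\,y)$ satisfies both hypotheses of Eq. (A3), by the reproducing property. Its Taylor series at $t=1$ is thus the formal series $K_V$. Substitution in Eq. (A4) gives $J^{(2)}(|x|^2,|x|^2)=\ddot p$, which proves part 2. Part 3 follows from the rotation invariance of $K$. ∎

## APPENDIX B: THE TORIC UNITARY ENSEMBLE

### 1. The Coulomb gas on the torus

We recall a standard construction [18,19]. The magnetic translations $g(x)\mapsto e^{i\,\mathrm{Im}(x\bar\omega)}g(x-\omega)$ commute with $K$. Those with $\omega=L$ and $\omega=iL$ commute with each other, because $L^2=\pi N$.

On the functions invariant under these two translations, $K$ acts as the orthogonal projection onto an $N$-dimensional space $\mathcal H$ of theta functions. Every nonzero element of $\mathcal H$ has $N$ zeros, with a fixed sum $a\in\mathbb T$. The associated determinantal process $\mathbb P_0$ has density proportional to

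$$e^{-G(x_1+\dots+x_N-a)}\prod_{i<j}e^{-G(x_i-x_j)}.$$

Indeed, the logarithms of this expression and of the squared Slater determinant have the same Laplacian in each variable.

Averaging over common translations removes the first factor and gives the Coulomb gas $\mathbb P_{\rm C}$. For a translation-invariant observable $F$, the TUE expectation is therefore

$$\mathbb E_NF=\frac{\mathbb E_0[Fe^{-H}]}{\mathbb E_0[e^{-H}]},\qquad H=\frac12\sum_{k\ne0}h_k\Big|\sum_je_{\varepsilon k}(x_j)\Big|^2. \tag{B1}$$

From now on all mode sums are restricted to $0<|k|\le N^4$. This changes $H$ uniformly by $O(N^{-6})$ and the sums in Eq. (10) by $O(N^{-8})$.

Write $\mathcal Z(V)=\mathbb E_0\,e^{\sum_jV(x_j)}$. We use the genus-one case of Berman's inequality [13, Theorem 1.1]. For every smooth real $\phi$ on $\mathbb T$, with mean $\langle\phi\rangle$,

$$\log\mathcal Z(\phi)\le N\langle\phi\rangle+\frac{1+\epsilon_N}{8\pi}\int_{\mathbb T}|\nabla\phi|^2+\epsilon_N, \tag{B2}$$

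where $\epsilon_N\to0$ is independent of $\phi$.

### 2. Gaussian linearization

Under a measure $\mu$, let $\xi_k=\overline{\xi_{-k}}$ be standard complex Gaussians, otherwise independent. Set

$$V=\sum_kV_k\,e_{\varepsilon k},\qquad V_k=\sqrt{-h_k}\;\xi_k,$$

with the same square root for $\pm k$. Then $e^{-H}=\mathbb E_\mu\,e^{\sum_jV(x_j)}$. The real part of $V$ consists of the modes with $h_k<0$.

Let $\theta_k=\pi|k|^2\max(-h_k,0)$. By Eq. (8), we can fix $\tau>1$ with $\tau\sup_k\theta_k<1$. By Eq. (7), $\sum_k\theta_k=O(\log N)$. Since $\mathbb E_0e^{-\tau H}\le\mathbb E_\mu\mathcal Z(\sqrt\tau\,\mathrm{Re}\,V)$, Eq. (B2) gives, for large $N$,

$$\max\big\{\mathbb E_\mu\mathcal Z(\mathrm{Re}\,V)^\tau,\ \mathbb E_0e^{-\tau H}\big\}\le2\prod_k\big[1-\tau(1+\epsilon_N)\theta_k\big]^{-1/2}\le N^C. \tag{B3}$$

Next define

$$\Gamma_2=\frac12\sum_k\sigma_kV_kV_{-k}=-\frac12\sum_k\sigma_kh_k|\xi_k|^2.$$

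This is real even though $V$ is complex. Hence $e^{\Gamma_2}d\mu=\mathcal N\,d\gamma$ for a Gaussian probability measure $\gamma$, with

$$\mathcal N=\prod_k(1+\sigma_kh_k)^{-1/2}\ge N^{-C},\qquad \mathbb E_\gamma V_kV_l=c_k\,\delta_{k,-l}.$$

Under both $\mu$ and $\gamma$, $\mathbb E|V_k|^2\le C|k|^{-4}$. Thus $\mathbb E|V(x)-V(y)|^2\le C_\delta|\varepsilon(x-y)|^{2-\delta}$. By Kolmogorov's criterion and Fernique's theorem, the $(1-\delta)$-Hölder seminorm of $V$ in the variable $\varepsilon x$ has Gaussian tails, uniformly in $N$. The same is then true of $\|V\|_*/\varepsilon^{1-\delta}$.

Put $\eta=N^{-1/2+\delta}$ and $\mathcal G=\{\|V\|_*\le\eta\}$. The complement of $\mathcal G$ has probability $O(N^{-\infty})$ under both measures. For $|F|\le1$,

$$\big|\mathbb E_0\big[Fe^{\sum_jV(x_j)}\big]\big|\le\mathcal Z(\mathrm{Re}\,V).$$

By Eq. (B3) and Hölder's inequality, $\mathcal G^c$ contributes only $\mathcal N\cdot O(N^{-\infty})$ to the numerator and denominator of Eq. (B1).

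### 3. Expansion for small fields

Let $V$ be periodic with $\|V\|_*\le\eta_1$. The operators in Eq. (A1) act on the invariant functions through their periodized kernels, still with $\|E_V\|\le1/2$.

The operator $T_V$ is invertible on $\mathcal H$. Indeed, $T_Vg=0$ implies $E_V(e^{V/2}g)=e^{V/2}g$, so $g=0$. By Andréief's identity, $\mathcal Z(V)=\det T_V\ne0$, and the complex measure $e^{\sum V(x_j)}d\mathbb P_0/\mathcal Z(V)$ is determinantal with kernel (A6). By Eq. (A3), this kernel is the periodization of $K_V$. By Eq. (A2), it differs from $K_V(x,y)$ by $O(e^{-L/2})$ when $y$ lies in the period square centered at $x$.

*The normalization.* The variance formula for an idempotent kernel gives, for $V\in\mathcal G$ and $|s|\le\eta_1/\eta$,

$$\partial_s^2\log\mathcal Z(sV)=\frac12\int_{\mathbb T}\!dx\int_{\mathbb C}\!dy\,[V(x)-V(y)]^2K_{sV}(x,y)K_{sV}(y,x)+O(N^{-\infty}).$$

The right side is $O(N\eta^2)$. At $s=0$ its main term is a Gaussian integral equal to $2\Gamma_2$. The first derivative of $\log\mathcal Z(sV)$ at zero is $O(N^{-\infty})$, because $V$ has mean zero. Cauchy's estimate yields

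$$\log\mathcal Z(V)=\Gamma_2+\Gamma_3+O(N\eta^4),\qquad \Gamma_3=O(N\eta^3)\quad\text{on }\mathcal G. \tag{B4}$$

The cubic form $\Gamma_3$ integrates three differences of values of $V$ against cyclic products of $K$. These products are translation invariant, even, and Gaussian decaying. Therefore

$$\Gamma_3=N\!\!\sum_{k_1+k_2+k_3=0}\!\!g(\varepsilon k_1,\varepsilon k_2,\varepsilon k_3)V_{k_1}V_{k_2}V_{k_3},\qquad |g|\le C|q_1||q_2||q_3|\max_i|q_i|.$$

The last factor comes from evenness: the even part of a product of three differences of plane waves is a multiple of a product of four sines. In Wick's formula for $\mathbb E_\gamma|\Gamma_3|^2$, self-contractions vanish because there is no zero mode. Hence

$$\mathbb E_\gamma|\Gamma_3|^2\le CN^2\varepsilon^8\Big(\sum_k|k|^{-2}\Big)^2\le CN^{-2}\log^2N.$$

It follows that $Y=1_{\mathcal G}\,\mathcal Z(V)e^{-\Gamma_2}$ satisfies

$$\|Y-1\|_{L^2(\gamma)}=O(N^{-1+4\delta}). \tag{B5}$$

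*The observable.* Set $R=(\log N)^{1/3}$, so that $e^{-cR^4}=O(N^{-\infty})$ and $e^{CR^2}=N^{o(1)}$. Let $u_j,w_j$ be the neighbor displacements of $x_j$, and put

$$F=\frac1N\sum_jf(u_j,w_j)\,1_{|w_j|\le R}.$$

Inclusion–exclusion expresses its expectation $\langle F\rangle_V$ in the complex measure through Eq. (A4) with the periodized kernel. Replacing that kernel by $K_V$ costs $O(e^{CR^4-L/2})$, by Hadamard's inequality. Lemma 1 then removes the cutoff. On $\mathcal G$,

$$\langle F\rangle_V=\frac1{L^2}\int_{\mathbb T}I\big(V(x+\cdot)\big)\,dx+O(N^{-\infty})=I(0)+F_2+F_3+F_4+O(\eta^5), \tag{B6}$$

where

$$F_n=\frac1{n!}\sum_{k_1+\dots+k_n=0}\Phi_n(\varepsilon k_1,\dots,\varepsilon k_n)\,V_{k_1}\cdots V_{k_n}.$$

There is no linear term, since there is no zero mode. By Eq. (A5), $\|F_3+F_4\|_{L^2(\gamma)}=O(\eta^3)$. By Proposition 1,

$$\mathrm{Var}_\gamma F_2\le C\sum_k|k|^{-8}\min(1,|\varepsilon k|)^8=O(N^{-3}). \tag{B7}$$

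### 4. Proof of Proposition 2

Let $\tilde F=I(0)+F_2+F_3+F_4$. Its standard deviation under $\gamma$ is $O(\eta^3)$. Equations (B1), (B5), and (B6), with the Cauchy–Schwarz inequality, give

$$\mathbb E_NF=\frac{\mathbb E_\gamma[Y\tilde F]}{\mathbb E_\gamma Y}+O(\eta^5)=\mathbb E_\gamma\tilde F+O(N^{-5/2+7\delta}).$$

By Wick's formula, $\mathbb E_\gamma\tilde F$ is the main term of Eq. (10).

It remains to remove the cutoff from $F$. We have also shown that $\mathbb E_0e^{-H}=\mathcal N(1+o(1))\ge N^{-C}$. Let $\tau'=\tau/(\tau-1)$. Equation (B3) and Hölder's inequality give

$$\mathbb E_NX\le N^C\big(\mathbb E_{\rm C}X^{\tau'}\big)^{1/\tau'}\qquad\text{for all }X\ge0. \tag{B8}$$

Take $X$ to be the fraction of levels with $|w_j|>R$. Equation (B6) with $V=0$ and $f=1$ gives $\mathbb E_{\rm C}X=O(N^{-\infty})$. Since $X\le1$, we obtain

$$\int_{|w|>R}p_N=O(N^{-\infty}). \tag{B9}$$

Renaming $\delta$ completes the proof. ∎

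For later use, Eqs. (B2) and (B8) also imply, for smooth real $\phi$,

$$\log\mathbb E_Ne^{\sum_j\phi(x_j)}\le N\langle\phi\rangle+C\int_{\mathbb T}|\nabla\phi|^2+C\log N. \tag{B10}$$

## APPENDIX C: NONVANISHING OF THE CORRECTIONS

We continue the densities to complex positions of the nearest neighbor. There are points where the Ginibre density vanishes exactly and the finite-$N$ density does not.

Keep $w$ as an ordinary point, and replace $(u,\bar u)$ by independent variables $(u,u')=(zw,z'\bar w)$. The physical disk is $\mathbb D=\{z'=\bar z,\ |z|<1\}$. In suitable linear coordinates, it is the real unit disk in $\mathbb C^2$.

### 1. Continuation of estimates

**Lemma 2.** *Let $g_N$ take values in a Banach space. Suppose that, for each fixed $M$ and all large $N$, $g_N$ is holomorphic and bounded by $N^{C_0}$ on $|z|,|z'|\le M$, with $C_0$ independent of $M$. If $\int_{\mathbb D}\|g_N\|=O(N^{-a})$, then $\|g_N\|\le N^{-a+o(1)}$ uniformly on compact sets. The same holds along subsequences.*

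*Proof.* Fix a compact set containing $\mathbb D$. On it, a polynomial $Q$ of degree $d$ satisfies $\|Q\|\le C_1^{d+1}\int_{\mathbb D}\|Q\|$. This follows by expanding in Legendre polynomials on a square inside $\mathbb D$.

Let $Q$ be the Taylor polynomial of $g_N$ of degree $\lceil\beta\log N\rceil$. For $M$ large, depending on $\beta$, Cauchy's estimate bounds $g_N-Q$ by $N^{-a}$ on the compact set. Thus $\|g_N\|\le CN^{-a+\beta\log C_1}$ there, and $\beta>0$ is arbitrary. ∎

For $|w|\le R$, the density $p_N$ is an integral of Eq. (1) over a domain that does not depend on $u$. It is therefore entire in the two Cartesian components of $u$. So is

$$\tilde p_N=\frac{p_N}{\psi(u)\,\psi(u-w)}.$$

**Lemma 3.** *For $1\le r\le\log N$,*

$$\int_{|w|\le R}\ \sup_{u\in\mathbb C^2,\ \|u\|\le r}|p_N(u,w)|\,d^2w\le N^Ce^{Cr^2}.$$

*Proof.* Let $\mathbb E'$ refer to the $(N-1)$-point TUE on the same torus. Let $Z_N$ and $Z_{N-1}$ be the two partition functions. Put

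$$\Pi(u)=\prod_{j=1}^{N-1}\psi(x_j-u),\qquad \Pi^*=\sup_{|\mathrm{Im}\,u|\le r}|\Pi(u)|.$$

Dropping the constraint on the other levels bounds the left side of the lemma by $N^2(Z_{N-1}/Z_N)\,\mathbb E'\Pi^*$. Jensen's inequality gives

$$Z_N/Z_{N-1}\ge L^2e^{(N-1)\langle\log\psi\rangle}.$$

The submean inequality and translation invariance give

$$\mathbb E'\Pi^*\le CNr^2\sup_{y\in\mathbb R^2,\ |y|\le2r}\mathbb E'\prod_j|\psi(x_j+iy)|.$$

Equation (B10) is scale invariant, so it applies to $\mathbb E'$. It therefore suffices to find a smooth $\phi\ge\log|\psi(\cdot+iy)|$ with

$$\int|\nabla\phi|^2\le C\log N,\qquad \int(\phi-\log\psi)\le Cr^2.$$

Let $|x|$ denote the torus distance to the origin, so that $\psi(x)\asymp|x|^2$. On a complex ball of radius $c|x|$ about $x$, we have $|\psi/\psi(x)-1|\le1/2$. Hence $|\nabla^j\log\psi|\le C_j|x|^{-j}$ on the ball of half that radius, for $j\ge1$. For $|x|\ge C_2r$ with $C_2$ large,

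$$\log|\psi(x+iy)|=\log\psi(x)-\tfrac12(y\cdot\nabla)^2\log\psi(x)+O(r^4/|x|^4).$$

For $|x|\le2C_2r$, we have $|\psi(x+iy)|\le C_3r^2$. Let $\phi$ equal $\log(C_3r^2)$ for $|x|\le C_2r$ and $\log|\psi(x+iy)|$ for $|x|\ge2C_2r$, with a smooth convex interpolation in between. Then $|\nabla\phi|\le C/(r+|x|)$, which gives the first bound.

For the second bound, the inner disk and the Taylor remainder each contribute $O(r^2)$. The second-derivative term is a divergence, and its boundary integral over $|x|=2C_2r$ is also $O(r^2)$. ∎

### 2. The torus

The continuation of Eq. (3) is

$$p=e^{-(1+zz')|w|^2}\sum_{1\le j<k}\frac{|w|^{2j+2k}(z^j-z^k)(z'^j-z'^k)}{\pi^2\,j!\,k!}\prod_{l\ge1,\ l\ne j,k}Q_l=|w|^4zz'(1-z)(1-z')\,\tilde p. \tag{C1}$$

The function $\tilde p$ is entire in $(z,z')$. It is strictly positive for $z,z'\ge0$ and $w\ne0$. Both $p$ and $\tilde p$ are $N^{o(1)}$ for bounded $z,z'$ and $|w|\le R$.

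Regard $\Delta_N(z,z')=|w|^2(p_N-p)\,1_{|w|\le R}$ as an element of $L^1(d^2w)$. Lemma 3 with $r=MR$ supplies the growth hypothesis of Lemma 2. Also, $\int_{\mathbb D}\|\Delta_N\|\le\|p_N-p\|_{L^1}=O(1/N)$ by Eq. (4). Hence

$$\|\Delta_N(z,z')\|\le N^{-1+o(1)}\quad\text{on compact sets.} \tag{C2}$$

In the variables $(u,u')$,

$$\psi=uu'-\frac{\varepsilon^2}{96}\big(u^4+6u^2u'^2+u'^4\big)+O\big(\varepsilon^4(|u|+|u'|)^6\big). \tag{C3}$$

On the product of circles $|z-1|=|z'|=1/2$, this gives

$$\psi(u)\psi(u-w)=|w|^4zz'(1-z)(1-z')\big[1+O(\varepsilon^2R^2)\big].$$

Dividing in Eq. (C2), we obtain there

$$\int_{|w|\le R}|w|^6\,|\tilde p_N-\tilde p|\,d^2w\le N^{-1+o(1)}. \tag{C4}$$

By the maximum principle, Eq. (C4) holds on the whole closed bidisk. We evaluate at two of its points, where $p=0$.

*The point $(z,z')=(1/2,0)$.* Here Eq. (C3) gives $|\psi(u)\psi(u-w)|\ge c\,\varepsilon^2|w|^6$. Equation (C4) and the positivity of $\tilde p$ then give $\|\Delta_N(1/2,0)\|\ge c/N$. If $p_1$ were zero, Eq. (4) and Lemma 2 would bound this norm by $N^{-2+o(1)}$. Thus $p_1\ne0$, which completes Theorem 1.

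*The point $(z,z')=(1,0)$.* Now $\psi(u)\simeq-\varepsilon^2w^4/96$ and $\psi(u-w)\simeq-\varepsilon^2\bar w^4/96$, with relative errors $O(\varepsilon^2R^2)$. The two phases cancel, so the product survives the integration over $w$. Setting $g_N=\int\Delta_N\,d^2w$, Eq. (C4) gives

$$N^2g_N(1,0)=\frac{\pi^2}{576}\int_{|w|\le R}|w|^{10}\,\tilde p(1,0;w)\,d^2w+o(1). \tag{C5}$$

This is bounded away from zero.

By Eqs. (5) and (B9) and Lemma 1, $\|N^2g_N-\varrho_2\|_{L^1(\mathbb D)}=O(N^{-1/2+\delta})$. Apply Lemma 2 to $N^2g_N-(2N)^2g_{2N}$. Along $N=2^n$, the functions $N^2g_N$ then converge locally uniformly to an entire function, which agrees almost everywhere with $\varrho_2$ on $\mathbb D$. By Eq. (C5), it is nonzero at $(1,0)$. It therefore cannot vanish identically on $\mathbb D$. This completes Theorem 2. ∎

### 3. The sphere

Take the sphere to have area $\pi N$, and let $\kappa(x)=\tan\sqrt x/\sqrt x$. A point with normal coordinate $u$ has stereographic coordinate $U(u)=u\,\kappa(|u|^2/N)$. Given the reference level at the origin, the others form a determinantal process with orbitals

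$$U^j\,(1+|U|^2/N)^{-(N+1)/2},\qquad 1\le j\le N-1.$$

Their squared norms are $\nu_j=\pi N^{j+1}j!\,(N-j-1)!/N!$. These satisfy $\nu_j\ge\pi j!$, and $\nu_j\to\pi j!$ for fixed $j$. The normalized mass of the $l$th orbital beyond geodesic distance $|w|$ is

$$Q_l^{\rm S}=\mathrm{Prob}\big[\mathrm{Bin}\big(N,\sin^2(|w|/\sqrt N)\big)\le l\big].$$

The number of other levels within that distance is a sum of independent Bernoulli variables with means $1-Q^{\rm S}_l$. For $|w|=R$ and $l\le R^2/4$, Chernoff's bound gives $Q_l^{\rm S}\le e^{-cR^2}$. The event $|w|>R$ thus has probability $O(N^{-\infty})$.

As in Eq. (C1), the continued neighbor density is

$$p^{\rm S}_N=m(zz'|w|^2)\,m(|w|^2)\sum_{1\le j<k<N}\frac{|U(w)|^{2j+2k}(Z^j-Z^k)(Z'^j-Z'^k)}{\nu_j\nu_k}\prod_{1\le l<N,\ l\ne j,k}Q^{\rm S}_l,$$

where

$$m(x)=\kappa(x/N)\cos^{2N}\!\sqrt{x/N},\qquad (Z,Z')=(z,z')\,\frac{\kappa(zz'|w|^2/N)}{\kappa(|w|^2/N)}.$$

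For $|z|,|z'|\le M$, $|w|\le R$, and large $N$, this is holomorphic and bounded by $e^{C_MR^2}$. Hence Lemma 2 applies to

$$g^{\rm S}_N=\int_{|w|\le R}|w|^2\,(p_N^{\rm S}-p)\,d^2w.$$

At $(z,z')=(1,1/2)$ we have $p=0$. We also have $0<Z'=Z/2<1/2$ and $1-Z\asymp|w|^2/N$. Every term of $p^{\rm S}_N$ is therefore nonnegative. For $1/2\le|w|\le3/4$, we have $1-Q^{\rm S}_l\le1/(l+1)!$, so the term $(j,k)=(1,2)$ is at least $c/N$. Thus $g^{\rm S}_N(1,1/2)\ge c/N$.

If $\|\varrho^{(N)}_{\rm SUE}-\varrho_{\rm Gin}\|_{L^1}<N^{-1-\delta}$ along a subsequence, Lemma 2 would give $|g^{\rm S}_N(1,1/2)|\le N^{-1-\delta+o(1)}$. This contradiction proves Theorem 3. ∎
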